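# Beyond Earth Mover's Distance: Tight Accuracy-Loss Bounds for Convex Federated Learning With Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ma, Mao, and Chen bound the accuracy loss of federated learning (FL) by a function of the earth mover's distance (EMD) of the selected devices. We replace this one-sided bound by matching upper and lower bounds for each table of label frequencies. We assume convex, smooth class losses, exact local gradients, and a fixed set of selected devices. The governing quantity is a *coverage coefficient*, the value of a convex program that reassigns each label among the devices holding it. Suppose that the devices are not all identical, that they take at least two local steps, and that the number of rounds exceeds an explicit threshold. Then the coefficient determines, up to universal constants, the worst-case loss of the final global model under the best, possibly randomized, learning-rate schedule. In particular, for small gradient heterogeneity at the optimum and enough rounds, $T$ local steps reduce the loss by a factor of order $T$ exactly when some device or coalition holds every label, with constants depending on the table. Two tables with the same EMD and the same maximal correlation can have losses that differ by a factor of order $T$.**

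***Index Terms*—Coalition formation, data heterogeneity, federated learning, label skew, lower bounds.**

## I. Introduction

### A. Background and Motivations

In federated averaging [2], each selected device takes $T$ gradient steps on its own data, the server averages the resulting models, and this repeats for $M$ rounds. Devices usually see the labels in different proportions. A server that selects devices, or rewards them for forming coalitions, therefore needs to know how these proportions affect the trained model.

Zhang, Ma, Mao, and Chen [1, Theorem 1] address this through the weighted EMD $D_{\mathcal S}$ of the selected set $\mathcal S$. For $\beta$-smooth, $L$-Lipschitz losses and a small enough learning rate $\eta$, they bound the loss of the final model by
$$
\frac{1}{M\eta\left(\phi(T-1)(1-\beta\eta/2)-LGD_{\mathcal S}/\epsilon^2\right)}. \tag{1}
$$
The constants $\phi,\epsilon,G$ depend on a centralized training run, and no lower bound is given. It is thus unknown whether a selection with smaller EMD really has a better worst-case loss.

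*Key Question 1: Which function of the label frequencies determines the accuracy loss?*

A coalition pools the label frequencies of its members, at a cost in privacy and communication. It is useful to know what the pooled data must achieve.

*Key Question 2: Which coalitions make local training effective?*

### B. Contributions

We assume convex $\beta$-smooth class losses and exact local gradients. Compared with [1], we add convexity and drop Lipschitz continuity. Some global condition is needed for a vanishing loss, because identical devices started at a non-optimal stationary point never move. Below, $B$ bounds the initial distance to an optimum and $\zeta$ bounds the gradient heterogeneity there.

- *Tight Performance Bound:* We define a coefficient $\kappa_\pi$ of the label table $\pi$ and an effective number $t_*\le T$ of local steps. The worst-case loss of the final model under the best randomized schedule is $\Theta(\kappa_\pi(t_*)\beta B^2/M)$, with universal constants. This holds for every table with non-identical devices, every $T\ge2$, and every $M$ above an explicit threshold (Theorem 1).
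- *Explicit Bound for a Given Schedule:* For small enough learning rates, we prove a counterpart of (1) in which no constant depends on a training trajectory (Theorem 2).
- *Coalition Criterion:* When $\zeta$ is small and $M$ is large enough, the loss has order $1/(TM)$ if one selected coalition holds every label, and order $1/M$ otherwise (Corollary 1). In this regime, choosing the smaller EMD can cost a factor of order $T$.

Section II reviews related work. Section III gives the model and the bounds, Section IV applies them to coalitions, and Section V concludes. The main proofs are in the appendices.

## II. Related Work

### A. FL With Label Skew

Zhao et al. [3] use EMD to bound the distance between federated and centralized weights, and [1] builds on this to obtain (1). Nair et al. [4] bound the average squared gradient norm through Euclidean distances between label distributions, assuming bounded class gradients. These are upper bounds. Section IV-B shows that neither distance determines the loss in our model.

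### B. Convergence of Local Gradient Methods

We quote these results for exact gradients. For convex losses, the analyses of Khaled et al. [5] and Koloskova et al. [6] give the rate $\beta B^2/M+(\beta\zeta^2B^4)^{1/3}/M^{2/3}$. It shows no gain from local steps, and Patel et al. [9] prove it tight for general device losses. Woodworth et al. [7] obtain a gain by bounding gradient heterogeneity at every point.

The strongest general results we know are those of Patel et al. [10], who assume second-order heterogeneity at most $\tau$. They prove the upper bounds
$$
\frac{\beta B^2}{TM}+\frac{(\beta\tau^2)^{1/3}B^2+(\beta\zeta^2B^4)^{1/3}}{M^{2/3}}
\qquad\text{and}\qquad
\frac{\beta B^2}{TM}+\frac{\tau B^2+\zeta B}{\sqrt M},
$$
the second under a uniform version of the assumption. Their lower bound contains the terms $\min\{\beta B^2/M,\ \tau B^2/\sqrt M\}$ and $\min\{\beta B^2,\ \zeta^2/\beta,\ (\beta\zeta^2B^4)^{1/3}/M^{2/3}\}$.

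Once $M\ge\beta^2/\tau^2$, this theory gives nothing better than $\beta B^2/M$. Using the label structure, we obtain $\beta B^2/(TM)$, for small $\zeta$ and $M\ge T$, on tables where $\tau$ can be of order $\beta$. Our lower bound applies to each table separately and to all schedules with learning rates at most $2/\beta$. For $\zeta<\beta B/\sqrt M$, it also raises the term $\zeta^2/\beta$ to $\zeta B/\sqrt M$.

### C. Proof Techniques

We treat the final model with the moving comparator of Zamani and Glineur [11] and with linear decay [12]. Errors proportional to the current loss are absorbed in a similar way in [13], [14], and [10] also controls heterogeneity along the trajectory. Our hard instance uses two known effects: slow progress when devices share a minimizer [9], and drift caused by varying curvature [8]. The new ingredients are the reassignment of labels, its dual certificate, and a potential that couples the two effects for an arbitrary table and schedule.

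## III. Federated Learning Under Label Skew

### A. Federated Learning

Device $k\in\mathcal S$ holds a fraction $q_k>0$ of the selected data and has label distribution $p_k$. We treat a coalition as one device holding its members' pooled data. Write
$$
\pi(k,i)=q_kp_k(i),\qquad p(i)=\sum_k\pi(k,i),\qquad q_{\min}=\min_kq_k .
$$
We call $\pi$ the *label table* and discard labels with $p(i)=0$. Device $k$ *holds* label $i$ if $\pi(k,i)>0$.

As in [1], label $i$ has a class loss $\ell_i$ common to all devices, such as its expected cross-entropy. The local and global losses are
$$
F_k=\sum_ip_k(i)\ell_i,\qquad F=\sum_kq_kF_k=\sum_ip(i)\ell_i .
$$
In round $m$, each device starts from $\omega_{m-1}$ and takes $T$ gradient steps on $F_k$ with learning rate $\eta_m$. The server averages the results with weights $q_k$ to obtain $\omega_m$.

*Assumption 1:* For given $\beta,B>0$ and $\zeta\ge0$:

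- Each $\ell_i:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth.
- $F$ has a minimizer $\omega^*$ with $\|\omega_0-\omega^*\|\le B$ and $\sum_kq_k\|\nabla F_k(\omega^*)\|^2\le\zeta^2$.

Regularized softmax regression on bounded features is an example. The accuracy loss is $f(\omega)=F(\omega)-F(\omega^*)$. The best guarantee available for the table $\pi$ is
$$
\mathcal E(\pi)=\inf_{\text{schedules}}\ \sup_{\text{instances}}\ \mathbb E f(\omega_M).
$$
A schedule is a possibly random element of $[0,2/\beta]^M$, whose law may depend on $\pi,\beta,B,\zeta,T,M$. The instances are those satisfying Assumption 1, in any dimension.

### B. Coverage Coefficient

*Definition 1 (Reassignment):* A reassignment is a table $\nu\ge0$ that vanishes wherever $\pi$ does and satisfies $\sum_k\nu(k,i)=p(i)$ for all $i$. With $\mu_k=\sum_i\nu(k,i)$, put
$$
A(\nu)=\max_{\pi(k,i)>0}\frac{\nu(k,i)}{\pi(k,i)},\qquad
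N_\nu(i,k)=\frac{\nu(k,i)-p(i)\mu_k}{\sqrt{p(i)q_k}},\qquad
R(\nu)=\|N_\nu\|_{\rm op}^2 .
$$

Here $A(\nu)\ge1$ measures how much $\nu$ amplifies any entry, and $R(\nu)$ measures the remaining dependence between device and label. For vectors $(x_k)$, write
$$
x_i^\nu=\sum_k\frac{\nu(k,i)}{p(i)}x_k,\qquad \bar x^\nu=\sum_k\mu_kx_k .
$$
Then $R(\nu)$ is the least constant such that, for all $(x_k)$ and all vectors $c$,
$$
\sum_ip(i)\|x_i^\nu-\bar x^\nu\|^2\le R(\nu)\sum_kq_k\|x_k-c\|^2. \tag{2}
$$
The number $\rho=\sqrt{R(\pi)}\in[0,1]$ is the classical maximal correlation [15] between device and label.

*Definition 2 (Coverage Coefficient):* For $t>0$,
$$
\kappa_\pi(t)=\min_\nu\left\{\frac{A(\nu)}t+R(\nu)\right\}.
$$

This is a convex program in the entries of $\nu$. Reassignment is a tool of the analysis, and no data is moved.

*Definition 3 (Effective Local Steps):* Let $t_*$ be the largest $t\in(0,T]$ with $M\zeta^2t^2\min\{1,t\}\le\beta^2B^2$. Equivalently,
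$$
\frac{\beta B^2}{Mt_*}=\max\left\{\frac{\beta B^2}{TM},\ \min\left\{\frac{\zeta B}{\sqrt M},\ \frac{(\beta\zeta^2B^4)^{1/3}}{M^{2/3}}\right\}\right\}.
$$

### C. Performance Bounds

**Theorem 1:** Under Assumption 1, the following hold for every label table $\pi$.

(a) For all $T,M\ge1$, there is a randomized schedule with $\eta_m\le1/\beta$ such that every instance satisfies
$$
\mathbb Ef(\omega_M)\le320\left(1+\frac{\rho^2t_*}{M}\right)\kappa_\pi(t_*)\frac{\beta B^2}{M}.
$$

(b) Suppose that $T\ge2$, that the $p_k$ are not all equal, and that
$$
M\ge M_0:=\max\left\{\frac1{q_{\min}},\ \frac{\zeta}{\beta B\,q_{\min}^{3/2}}\right\}.
$$
Then there is one instance, of dimension $|\mathcal S|+2$, on which every schedule in $[0,2/\beta]^M$ gives
$$
f(\omega_M)\ge2^{-17}\kappa_\pi(t_*)\frac{\beta B^2}{M}.
$$

Consequently, if the conditions of (b) hold and $M\ge\rho^2t_*$, then, with universal constants,
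$$
\mathcal E(\pi)=\Theta\!\left(\kappa_\pi(t_*)\frac{\beta B^2}M\right).
$$

*Proof:* See Appendix B for (a) and Appendix C for (b). □

The schedule in (a) holds the learning rate constant up to a random round and then switches to linear decay. The aggregation weights stay equal to $q_k$. Since (b) uses a single instance, it also covers schedules chosen adaptively. We have not optimized the constants.

The next bound applies to a prescribed schedule. Put $s_m=\eta_mT$, $S_m=\sum_{j=m}^Ms_j$, and $H=\sum_ms_m^2/S_m$.

**Theorem 2:** Under Assumption 1, suppose that $0<\eta_m\le1/\beta$ and $2\rho^2\beta s_m\le1$ for all $m$, and that $2\rho^2\beta H<1$. Then
$$
f(\omega_M)\le\frac{B^2/(2S_1)+\zeta^2H}{1-2\rho^2\beta H}. \tag{3}
$$
Moreover, for all $T,M\ge1$, a deterministic linearly decaying schedule gives
$$
f(\omega_M)\le18\left(\frac1{t_*}+\rho^2\right)\frac{\beta B^2}M. \tag{4}
$$

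*Proof:* See Appendix A. □

For a constant learning rate, $S_1=\eta TM$ and $H\le\eta T(1+\ln M)$. To compare (3) with (1), recall that $D_{\mathcal S}=\sum_kq_k\|p_k-p^\circ\|_1$, where $p^\circ$ is the population distribution. A weighted mean minimizes the weighted squared deviation, so
$$
\rho^2\le\|N_\pi\|_F^2\le\frac{D_{\mathcal S}}{\min_ip(i)},\qquad
\sum_kq_k\|\nabla F_k(\omega^*)\|^2\le2D_{\mathcal S}\max_i\|\nabla\ell_i(\omega^*)\|^2 .
$$
Substitution in (3) gives an explicit bound whose denominator decreases linearly in $D_{\mathcal S}$, as in (1).

The factor $1+\rho^2t_*/M$ in Theorem 1 disappears if the server may combine the uploaded models after training.

**Proposition 1:** Under Assumption 1, for all $T,M\ge1$, a deterministic schedule and a fixed convex combination of the uploaded models give loss at most $36\kappa_\pi(t_*)\beta B^2/M$. If the conditions of Theorem 1(b) hold and $M\ge T/(t_*q_{\min})$, its lower bound holds for every convex combination of the uploaded models.

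*Proof:* See Appendix D. □

## IV. Consequences for Coalition Formation and Selection

### A. Coalition Formation

Define $\theta_k=\min_ip_k(i)/p(i)$ and $\theta=\sum_kq_k\theta_k$. Thus $\theta>0$ exactly when some device holds every label.

**Proposition 2:** For every table and every $t>0$:

1. $1/t\le\kappa_\pi(t)\le1/t+\rho^2$.
2. If $\theta>0$, then $\kappa_\pi(t)\le1/(\theta t)$. If $\theta=0$, then $\kappa_\pi(t)\ge\min_\nu R(\nu)>0$.
3. Merging devices into a coalition does not increase $\kappa_\pi(t)$.

*Proof:* For 1), use $A\ge1$ and the choice $\nu=\pi$.

For 2), when $\theta>0$ the reassignment $\nu(k,i)=q_k\theta_kp(i)/\theta$ has $A\le1/\theta$ and $R=0$. Conversely, $R(\nu)=0$ forces $\nu(k,i)=\mu_kp(i)$, so any device with $\mu_k>0$ holds every label. When $\theta=0$, compactness therefore gives $\min R>0$.

For 3), add the corresponding rows of $\nu$. This does not increase $A$. Inequality (2) for the merged table is the case of (2) in which the merged devices have equal $x_k$, so $R$ does not increase either. □

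**Corollary 1:** Fix a table whose $p_k$ are not all equal. Let $T\ge2$, $M\ge\max\{T,1/q_{\min}\}$, and $\zeta\le\beta B/(T\sqrt M)$. With constants depending only on $\pi$,
$$
\mathcal E(\pi)=\begin{cases}\Theta(\beta B^2/(TM))&\text{if some device holds every label},\\ \Theta(\beta B^2/M)&\text{otherwise}.\end{cases}
$$

*Proof:* The hypotheses give $t_*=T$ and $M\ge\max\{M_0,\rho^2t_*\}$. Apply Theorem 1 and Proposition 2. □

In this regime, one coalition that covers the labels is enough. It need not be balanced, and the other devices may remain arbitrarily skewed.

### B. Coalition Selection

Consider three selections, each with two devices of 24 samples and six labels. The population distribution and all three pooled distributions are uniform.

| Selection | Counts of device 1 | Counts of device 2 | $D_{\mathcal S}$ | $\rho^2$ | $\kappa_\pi(T)$ |
|---|---|---|---|---|---|
| I | 7, 1, 7, 1, 4, 4 | 1, 7, 1, 7, 4, 4 | $1/2$ | $3/8$ | $\le4/T$ |
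| II | 8, 0, 5, 3, 5, 3 | 0, 8, 3, 5, 3, 5 | $1/2$ | $3/8$ | $\ge1/3$ |
| III | 8, 0, 4, 4, 4, 4 | 0, 8, 4, 4, 4, 4 | $1/3$ | $1/3$ | $\ge1/3$ |

Here $N_\pi$ has rank one, so $\rho^2=\|N_\pi\|_F^2$. Selection I has $\theta=1/4$. In II and III, each of the first two labels has a single holder, so testing (2) with $(x_1,x_2)=(1,-1)$ gives $R(\nu)\ge1/3$ for every $\nu$.

Selections I and II agree in EMD, in maximal correlation, and in the Euclidean and $\chi^2$ distances of each device from the population. Under the conditions of Corollary 1, their optimal guarantees still differ by a factor of order $T$. A server minimizing EMD prefers III to I and loses the same factor.

Selection I also separates our bound from [10]. The losses $\ell_1=\ell_3=\beta\omega^2/2$, with all others zero, give $\tau=\beta/4$. The bounds of [10] therefore guarantee only order $\beta B^2/M$ for this table, while its true rate in this regime is $\beta B^2/(TM)$.

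## V. Conclusion

For convex smooth class losses, exact gradients, and enough rounds, the coverage coefficient determines the best worst-case loss of federated averaging on each heterogeneous label table. It depends on which devices hold which labels in a way that EMD does not capture. We have not determined the loss of the final model for $M<\max\{M_0,\rho^2t_*\}$, or whether a deterministic schedule attains Theorem 1(a). Stochastic gradients, and coalition rewards based on $\kappa_\pi$, are natural next steps.

## Appendix A: Proof of Theorem 2

We use three standard facts about a convex $\beta$-smooth function $h$ and the step $x'=x-\eta\nabla h(x)$; see [17].

- (F1) $\|\nabla h(x)\|^2\le2\beta(h(x)-\inf h)$.
- (F2) The map $x\mapsto x'$ is nonexpansive for $0\le\eta\le2/\beta$.
- (F3) For $0\le\eta\le1/\beta$, we have $h(x')\le h(x)$ and $\|x'-z\|^2\le\|x-z\|^2-2\eta(h(x')-h(z))$ for all $z$.

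Define
$$
\tilde\ell_i(\omega)=\ell_i(\omega)-\ell_i(\omega^*)-\langle\nabla\ell_i(\omega^*),\omega-\omega^*\rangle\ge0 .
$$
Then $\sum_ip(i)\tilde\ell_i=f$, and (F1) gives $\sum_ip(i)\|\nabla\tilde\ell_i\|^2\le2\beta f$. We have
$$
\nabla F_k-\nabla F=\nabla F_k(\omega^*)+\sum_i(p_k(i)-p(i))\nabla\tilde\ell_i
$$
and $\sqrt{q_k}(p_k(i)-p(i))=N_\pi(i,k)\sqrt{p(i)}$. Hence
$$
\sum_kq_k\|\nabla F_k-\nabla F\|^2\le2\zeta^2+4\rho^2\beta f. \tag{5}
$$
Likewise, $\nabla F_k=\nabla F_k(\omega^*)+\sum_ip_k(i)\nabla\tilde\ell_i$ and Jensen's inequality give
$$
\sum_kq_k\|\nabla F_k\|^2\le2\zeta^2+4\beta f. \tag{6}
$$

Consider one round from $\omega$, with $0<\eta\le1/\beta$ and $s=\eta T$. Let $x_k$ be the uploaded models, and put $\omega^+=\sum_kq_kx_k$ and $V=\sum_kq_k\|x_k-\omega^+\|^2$. Sum (F3) over the local steps, use that $F_k$ decreases along them, and average over $k$. For all $z$, this gives
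$$
V+2s\Big(\sum_kq_kF_k(x_k)-F(z)\Big)\le\|\omega-z\|^2-\|\omega^+-z\|^2. \tag{7}
$$

**Lemma 1:** For all $z$, the inequality
$$
2s\big((1-\varepsilon)f(\omega^+)-f(z)-\Delta\big)\le\|\omega-z\|^2-\|\omega^+-z\|^2 \tag{8}
$$
holds with $(\varepsilon,\Delta)=(2\rho^2\beta s,\ s\zeta^2)$. If $\beta s\le1/2$, it also holds with $(\varepsilon,\Delta)=(2\beta^2s^2,\ \beta s^2\zeta^2)$.

*Proof:* Convexity and $\sum_kq_k(x_k-\omega^+)=0$ give
$$
\sum_kq_kF_k(x_k)\ge F(\omega^+)+\sum_kq_k\langle\nabla F_k(\omega^+)-\nabla F(\omega^+),x_k-\omega^+\rangle .
$$
By Young's inequality and (5), the last sum is at least $-V/(2s)-s\zeta^2-2\rho^2\beta sf(\omega^+)$. Substitution in (7) proves the first claim.

For the second, let $x_{k,j}$, $0\le j<T$, be the local iterates. Smoothness and convexity at $x_{k,j}$ give
$$
F_k(\omega^+)-F_k(z)\le\langle\nabla F_k(x_{k,j}),\omega^+-z\rangle+\tfrac\beta2\|x_{k,j}-\omega^+\|^2 .
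$$
By (F2), $\|x_{k,j}-\omega^+\|\le\|\omega-\omega^+\|+\eta j\|\nabla F_k(\omega^+)\|$. Average with weights $q_k/T$. The gradients average to $(\omega-\omega^+)/s$, and $(\eta j)^2$ averages to at most $s^2/3$. Thus
$$
\begin{aligned}
2s(f(\omega^+)-f(z))\le{}&\|\omega-z\|^2-\|\omega^+-z\|^2-(1-2\beta s)\|\omega-\omega^+\|^2\\
&+\tfrac23\beta s^3\sum_kq_k\|\nabla F_k(\omega^+)\|^2 .
\end{aligned}
$$
Now use $\beta s\le1/2$ and (6). □

**Lemma 2:** Suppose that rounds $1,\dots,n$ satisfy (8) with $\varepsilon_m\in[0,1]$ and $\Delta_m\ge0$. Put $S_m=\sum_{j=m}^ns_j$, and assume $\Gamma:=\sum_m\varepsilon_ms_m/S_m<1$. Then, for all $z$,
$$
(1-\Gamma)f(\omega_n)\le f(z)+\frac{\|\omega_0-z\|^2}{2S_1}+\sum_m\frac{\Delta_ms_m}{S_m}.
$$

*Proof:* We adapt the comparator of [11]. Put
$$
W_m=\frac{S_1}{S_m}\prod_{j<m}\Big(1-\frac{\varepsilon_js_j}{S_j}\Big).
$$
Then $W_1=1$ and, for $m<n$,
$$
(W_{m+1}-W_m)S_{m+1}=W_ms_m(1-\varepsilon_m)\ge0. \tag{9}
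$$
Define $z_1=z$ and $W_{m+1}z_{m+1}=W_mz_m+(W_{m+1}-W_m)\omega_m$. Since $\omega_m-z_{m+1}=(W_m/W_{m+1})(\omega_m-z_m)$, we have
$$
W_{m+1}\|\omega_m-z_{m+1}\|^2\le W_m\|\omega_m-z_m\|^2 .
$$
Apply (8) at $z_m$, multiply by $W_m/2$, and sum:
$$
\sum_mW_ms_m\big((1-\varepsilon_m)f(\omega_m)-f(z_m)-\Delta_m\big)\le\tfrac12\|\omega_0-z\|^2 .
$$
Convexity gives $W_mf(z_m)\le f(z)+\sum_{j<m}(W_{j+1}-W_j)f(\omega_j)$. After substitution, (9) cancels every $f(\omega_j)$ with $j<n$, leaving
$$
W_ns_n(1-\varepsilon_n)f(\omega_n)\le S_1f(z)+\tfrac12\|\omega_0-z\|^2+\sum_mW_ms_m\Delta_m .
$$
Finally, $W_m\le S_1/S_m$, and $W_ns_n(1-\varepsilon_n)=S_1\prod_{j\le n}(1-\varepsilon_js_j/S_j)\ge S_1(1-\Gamma)$. □

Lemma 2 with $z=\omega^*$ and the first pair of Lemma 1 proves (3).

Next let $t_0=\min\{t_*,1/(8\rho^2)\}$, with $t_0=t_*$ if $\rho=0$, and let $s=t_0/\beta$. A *cooldown* of length $n$ uses $s_m=s(n-m+1)/n$. It satisfies $\eta_m\le1/\beta$, $S_1\ge sn/2$, and $\sum_ms_m^2/S_m\le2s$.

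Use the first pair of Lemma 1 if $t_0\ge1/4$, and the second otherwise. In both cases $\varepsilon_m\le1$, $\Gamma\le1/2$, and
$$
\sum_m\frac{\Delta_ms_m}{S_m}\le8\zeta^2s\min\{1,t_0\}\le\frac{8\beta B^2}{Mt_*},
$$
where the last step uses $t_0\le t_*$ and Definition 3. So a cooldown started at any $\omega$ ends at a point $\omega'$ with
$$
f(\omega')\le2f(z)+\frac{2\beta\|\omega-z\|^2}{t_0n}+\frac{16\beta B^2}{Mt_*}\qquad\text{for all }z. \tag{10}
$$
Take $n=M$ and $z=\omega^*$, and use $1/t_0\le1/t_*+8\rho^2$. This proves (4). □

## Appendix B: Proof of Theorem 1(a)

Write $\kappa=\kappa_\pi(t_*)\ge1/t_*$. If $t_*\le1$ or $M=1$, the claim follows from (4). Assume therefore that $t_*>1$ and $M\ge2$. Let $\nu$ attain $\kappa$, with values $A$ and $R$. Put $s=t_*/\beta$, so that $s^2\zeta^2\le B^2/M$.

For a round with $\eta=s/T$, define $U=\sum_{k,i}\pi(k,i)\tilde\ell_i(x_k)\ge0$. Since $\sum_kq_k\nabla F_k(\omega^*)=0$,
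$$
\sum_kq_kF_k(x_k)-F(\omega^*)=U+\sum_kq_k\langle\nabla F_k(\omega^*),x_k-\omega^+\rangle\ge U-\zeta\sqrt V .
$$
Combining this with (7) and $2s\zeta\sqrt V\le V/2+2s^2\zeta^2$ gives
$$
V/2+2sU\le\|\omega-\omega^*\|^2-\|\omega^+-\omega^*\|^2+2B^2/M. \tag{11}
$$

We next show that $z=\bar x^\nu$ has small loss and is close to $\omega^+$. Smoothness, Young's inequality, and (F1) give $\tilde\ell_i(a)\le2\tilde\ell_i(b)+\beta\|a-b\|^2$. Apply this with $a=z$ and $b=x_i^\nu$, and sum with weights $p(i)$. Convexity and $\nu\le A\pi$ give $\sum_ip(i)\tilde\ell_i(x_i^\nu)\le AU$. Using also (2) and $\mu_k\le Aq_k$, we obtain
$$
f(z)\le2AU+\beta RV,\qquad\|z-\omega^+\|^2\le AV. \tag{12}
$$

Choose $J$ uniformly from $\{1,\dots,\lfloor M/2\rfloor\}$. Run $J$ rounds with $\eta=s/T$, followed by a cooldown of length $M-J\ge M/2$. Let $U,V,z$ refer to round $J$. Telescoping (11) and using $\lfloor M/2\rfloor\ge M/3$ gives
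$$
\mathbb E[V/2+2sU]\le5B^2/M .
$$
By (12) and $A\le t_*\kappa$,
$$
\mathbb Ef(z)\le10\kappa\frac{\beta B^2}M,\qquad\mathbb E\|z-\omega_J\|^2\le10t_*\kappa\frac{B^2}M .
$$
Apply (10), with $t_*/t_0\le1+8\rho^2t_*$:
$$
\mathbb Ef(\omega_M)\le\Big(20+\frac{40(1+8\rho^2t_*)}M+16\Big)\kappa\frac{\beta B^2}M\le\Big(56+\frac{320\rho^2t_*}M\Big)\kappa\frac{\beta B^2}M .\qquad\square
$$

## Appendix C: Proof of Theorem 1(b)

Write $t=t_*$, $t_1=\min\{1,t\}$, $s_*=t/\beta$, and $\kappa=\kappa_\pi(t)$. We first record that
$$
Mt\ge1,\qquad s_*\zeta\le B\sqrt{q_{\min}} . \tag{13}
$$
For $t\ge1$, Definition 3 gives $(s_*\zeta/B)^2\le1/M\le q_{\min}$. For $t<1$, it gives $M\zeta^2t^3=\beta^2B^2$. Then $(s_*\zeta/B)^3=\zeta/(\beta BM)\le q_{\min}^{3/2}$ and $(Mt)^3=(\beta BM/\zeta)^2\ge1$.

We will build an instance whose loss is large on a half-space, and show that the global model never leaves that half-space.

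### A. A Dual Certificate

**Lemma 3:** There are vectors $\delta_k,h_i\in\mathbb R^{|\mathcal S|}$ and numbers $a_i$ such that:

1. $\sum_kq_k\delta_k=0$ and $\sum_kq_k\|\delta_k\|^2\le1$.
2. $\sum_ip(i)h_i=0$ and $\sum_ip(i)\|h_i\|^2\le\kappa$.
3. $\sum_ip(i)a_i\ge\kappa$ and $\sum_ip(i)a_i^2\le10M\kappa$.
4. $\sum_{k,i}\pi(k,i)\,(a_i-2\langle h_i,\delta_k\rangle)_+\le2/t$.

*Proof:* Let $c$ range over nonnegative arrays on the support of $\pi$ with $\sum\pi(k,i)c_{ki}=1$. Let $Q$ range over positive semidefinite matrices of trace one. Then $A(\nu)/t+R(\nu)$ is the maximum over $(c,Q)$ of
$$
\mathcal L(\nu;c,Q)=\frac1t\sum_{k,i}\nu(k,i)c_{ki}+\operatorname{tr}(N_\nu QN_\nu^\top).
$$
This function is continuous, convex in $\nu$, and linear in $(c,Q)$, and both domains are compact and convex. By the minimax theorem [16], the minimum and maximum may be exchanged. So some $(c,Q)$ has $\min_\nu\mathcal L=\kappa$.

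Write $Q_{kk'}=\sqrt{q_kq_{k'}}\langle\delta_k,\delta_{k'}\rangle$. The trace term equals $\sum_ip(i)\|\delta_i^\nu-\bar\delta^\nu\|^2$, which is unchanged by translating all $\delta_k$. Subtracting their $q$-weighted mean gives 1).

Let $\nu$ minimize $\mathcal L(\cdot;c,Q)$ and put $h_i=\delta_i^\nu-\bar\delta^\nu$. Then 2) holds. At this point, the derivative of $\mathcal L$ in $\nu(k,i)$ is $c_{ki}/t+2\langle h_i,\delta_k\rangle$. Let $a_i^0$ be its minimum over the holders $k$ of label $i$. By optimality, $\nu(\cdot,i)$ is supported where this minimum is attained. Therefore
$$
\sum_ip(i)a_i^0=\frac1t\sum_{k,i}\nu(k,i)c_{ki}+2\sum_ip(i)\|h_i\|^2\ge\kappa .
$$

Put $H_i=2\|h_i\|/\sqrt{q_{\min}}$ and $\bar c_i=\sum_k\pi(k,i)c_{ki}/p(i)$. Since $\|\delta_k\|\le q_{\min}^{-1/2}$, we have $-H_i\le a_i^0\le H_i+\bar c_i/t$. Set
$$
a_i=\min\{a_i^0,H_i\}+1/t .
$$
Then $a_i\ge a_i^0+(1-\bar c_i)/t$ and $\sum_ip(i)\bar c_i=1$, which gives the first part of 3). Also $|a_i|\le H_i+1/t$, so
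$$
\sum_ip(i)a_i^2\le8\kappa/q_{\min}+2/t^2\le10M\kappa ,
$$
using $1/t\le\kappa$, (13), and $M\ge1/q_{\min}$. Finally, $a_i-2\langle h_i,\delta_k\rangle\le(c_{ki}+1)/t$ on the support of $\pi$, which gives 4). □

### B. The Instance

For a closed convex set $Y$ containing $0$, define
$$
\sigma_Y(x)=\max_{y\in Y}\{\langle y,x\rangle-\|y\|^2/\beta\}.
$$
This is the conjugate of a $(2/\beta)$-strongly convex function. It is therefore convex and $(\beta/2)$-smooth, and its gradient is the maximizing $y\in Y$. It is nonnegative and vanishes at $0$.

Write $\omega=(v,u,w)\in\mathbb R\times\mathbb R^{|\mathcal S|}\times\mathbb R$ and $x=(v,u)$. Set
$$
\alpha=\frac1{10\sqrt M},\qquad\Lambda=\frac{2^{-16}\beta B}M,\qquad\gamma=\frac{s_*}{t_1B},\qquad g_i=\Big(a_i,-\frac{2h_i}\alpha\Big).
$$
Define
$$
\psi_i(x)=\sigma_{\{\lambda g_i:\,0\le\lambda\le\Lambda\}}(x),\qquad
\varphi(v,w)=\sigma_{\{(-r,y):\,r\ge\gamma y^2\}}(v,w).
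$$
Because the $p_k$ are not all equal, there are numbers $\chi_i$ such that $\xi_k=\sum_ip_k(i)\chi_i$ satisfies $\sum_kq_k\xi_k=0$ and $\sum_kq_k\xi_k^2=1$. The instance is
$$
\ell_i(\omega)=\psi_i(x)+\varphi(v,w)-\zeta\chi_iw,\qquad\omega_0=(B,0,0).
$$
Each $\ell_i$ is convex and $\beta$-smooth. The global loss $F=\sum_ip(i)\psi_i+\varphi$ has minimum $0$ at the origin, and $\|\nabla F_k(0)\|=\zeta|\xi_k|$. So Assumption 1 holds.

Lemma 3 gives $\sum_ip(i)\|g_i\|^2\le410M\kappa$. Choosing $y=\Lambda g_i$ in each $\psi_i$ shows that
$$
f(\omega)\ge\Lambda\kappa\,(v-410\cdot2^{-16}B)\ge2^{-17}\kappa\frac{\beta B^2}M\qquad\text{whenever }v\ge0.51B. \tag{14}
$$

### C. Long Rounds Push the Model Outward

Consider a round with $0\le\eta\le2/\beta$ and $s=\eta T$, started at $(x,w)$. Put $X=\|x\|$. Fix a device $k$, and write its iterates as $(x^j,w^j)$ with $x^j=(v^j,u^j)$. Let $(-r_j,y_j)=\nabla\varphi(v^j,w^j)$. Then
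$$
x^{j+1}=x^j-\eta\sum_ip_k(i)\nabla\psi_i(x^j)+\eta r_j(1,0),\qquad w^{j+1}=w^j-\eta y_j+\eta\zeta\xi_k .
$$
Define the *push* $b_k=\eta\sum_{j<T}r_j\ge0$, and let $b=\sum_kq_kb_k$. A gradient step on $\sum_ip_k(i)\psi_i$ fixes $0$ and is nonexpansive. Hence
$$
\|x^j\|\le X+b_k\qquad(0\le j\le T). \tag{15}
$$

**Lemma 4:** Every round satisfies
$$
\frac{sB}{Ms_*}\le2^{12}b+\frac{2(B+X)}M .
$$

*Proof:* This is immediate if $s\le2s_*(1+X/B)$, so assume the opposite. Since $s\le2T/\beta$, we then have $t<T$. Equality therefore holds in Definition 3, which means $\gamma t_1^2\zeta^2=B/(Ms_*)$.

Put $Y_k=t_1\zeta|\xi_k|$. It suffices to prove $b_k\ge2^{-12}\gamma Y_k^2s$ for each $k$ and then average. Suppose this fails for some $k$. By (13), $\gamma Y_k\le1$. Since $r_j\ge\gamma y_j^2$, we obtain
$$
\frac1T\sum_{j<T}y_j^2<2^{-12}Y_k^2,\qquad\gamma b_k\le2^{-12}s. \tag{16}
$$

The optimality conditions for the maximum defining $\varphi(v^j,w^j)$ give a multiplier $\lambda\ge0$ with
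$$
\lambda=v^j+2r_j/\beta,\qquad w^j=(2/\beta+2\lambda\gamma)y_j,\qquad\lambda(r_j-\gamma y_j^2)=0 .
$$
Thus $\lambda\le(v^j)_++2\gamma y_j^2/\beta$. If $\gamma|y_j|\le1$, it follows that $|w^j|\le(6/\beta+2\gamma(v^j)_+)|y_j|$. By $1/\beta\le\gamma B$, (15), and (16),
$$
6/\beta+2\gamma(v^j)_+\le6\gamma(B+X)+2\gamma b_k\le4s/t_1 .
$$
If instead $\gamma|y_j|>1$, then $|y_j|>Y_k$. In either case,
$$
|y_j|\ge\min\{Y_k,\ t_1|w^j|/(4s)\}. \tag{17}
$$

By (16) and the Cauchy–Schwarz inequality, $w^j$ differs from $w+\eta j\zeta\xi_k$ by at most $s\zeta|\xi_k|/64$. The indices with $|w+\eta j\zeta\xi_k|<s\zeta|\xi_k|/4$ lie in an open interval of length $T/2$, so there are at most $\lceil T/2\rceil$ of them. At least $\lfloor T/2\rfloor\ge T/3$ indices $j<T$ therefore satisfy $|w^j|\ge s\zeta|\xi_k|/8$. For these, (17) gives $|y_j|\ge Y_k/32$. Hence $T^{-1}\sum_jy_j^2\ge Y_k^2/3072$, contradicting (16). □

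### D. A Potential for All Schedules

Let $x_k=(v_k,u_k)$ denote the $x$-part of the model uploaded by device $k$. Put
$$
x^+=(v^+,u^+)=\sum_kq_kx_k,\qquad X^+=\|x^+\|,\qquad z_k=(1,\alpha\delta_k),\qquad Z=\alpha\sum_kq_k\langle\delta_k,u_k\rangle .
$$
At every point, $\langle\nabla\psi_i,z_k\rangle\le\Lambda(a_i-2\langle h_i,\delta_k\rangle)_+$. Thus
$$
\langle x_k-x,z_k\rangle\ge b_k-s\Lambda\sum_ip_k(i)(a_i-2\langle h_i,\delta_k\rangle)_+ . \tag{18}
$$
Average over $k$ and use Lemma 3. Since $2s\Lambda/t=2^{-15}sB/(Ms_*)$, Lemma 4 gives
$$
v^++Z\ge v+b-\frac{2s\Lambda}t\ge v+\frac78b-2^{-14}\frac{B+X}M. \tag{19}
$$

To bound $Z$, take a unit vector $e$ with $\langle e,x^+\rangle=X^+$, and let $d_k=(0,2\alpha\delta_k)$. These vectors satisfy
$$
\sum_kq_kd_k=0,\qquad\sum_kq_k\|d_k\|^2\le\frac1{25M},\qquad\|d_k\|\le\frac15 ,
$$
the last because $M\ge1/q_{\min}$. By (15) and $\|e+d_k\|\le1+\langle e,d_k\rangle+\|d_k\|^2/2$,
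$$
\begin{aligned}
X^++2Z&=\sum_kq_k\langle e+d_k,x_k\rangle\\
&\le\sum_kq_k(X+b_k)\big(1+\langle e,d_k\rangle+\tfrac12\|d_k\|^2\big)\le X+\frac X{50M}+\frac54b .
\end{aligned} \tag{20}
$$

Let $\Phi=2v-X$. Subtracting (20) from twice (19) eliminates $Z$ and gives
$$
\Phi^+\ge\Phi+\frac b2-\frac{B+X}{40M}.
$$
Let $P_m$ be the sum of $b$ over the first $m$ rounds. By (15), $X\le B+P_m$ at the start of each of these rounds. Initially $\Phi=B$. So after any round $m\le M$,
$$
v\ge\Phi\ge B+\frac{P_m}2-\frac{2B+P_m}{40}\ge0.95B. \tag{21}
$$
Together with (14), this proves Theorem 1(b). □

## Appendix D: Proof of Proposition 1

If $t_*\le1$, the upper bound follows from (4), since $\omega_M$ is a convex combination of uploaded models. Otherwise run all $M$ rounds with $s=t_*/\beta$, and output the mean over rounds of the points $z=\bar x^\nu$ from Appendix B. By (11), the mean of $V/2+2sU$ is at most $3B^2/M$. Convexity and (12) then bound the loss by $6\kappa_\pi(t_*)\beta B^2/M$.

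For the lower bound, use the instance of Appendix C. By (18), Lemma 3, and $M\ge T/(tq_{\min})$,
$$
\langle x_k-x,z_k\rangle\ge b_k-\frac{2s\Lambda}{tq_k}\ge b_k-2^{-14}B .
$$
We have $\alpha\|\delta_k\|\le1/10$, and (15) gives $\|u_k-u\|\le2X+b_k$. By (21), $X\le2v$ and $v\ge0.95B$ at the start of each round. Therefore
$$
v_k\ge v+b_k-2^{-14}B-\frac{2X+b_k}{10}\ge0.6v-2^{-14}B\ge0.51B .
$$
Every uploaded model, and hence every convex combination of them, lies in the half-space of (14). □

## References

[1] N. Zhang, Q. Ma, W. Mao, and X. Chen, "Coalitional FL: Coalition formation and selection in federated learning with heterogeneous data," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3375325.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," 2018, arXiv:1806.00582.

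[4] A. Nair M, J. Harshan, and A. Datta, "Fast convergence through distributed augmentation for class-imbalanced federated learning," 2026, arXiv:2610.05279.

[5] A. Khaled, K. Mishchenko, and P. Richtárik, "First analysis of local GD on heterogeneous data," 2019, arXiv:1909.04715.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[7] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[8] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[9] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," in *Proc. COLT*, 2024.

[10] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," 2026, arXiv:2607.14731.

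[11] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," 2023, arXiv:2307.11134.

[12] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko, "Optimal linear decay learning rate schedules and further refinements," 2023, arXiv:2310.07831.

[13] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," 2025, arXiv:2507.11274.

[14] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet, "Last-iterate complexity of SGD for convex and smooth stochastic problems," 2025, arXiv:2507.14122.

[15] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, vol. 10, pp. 441–451, 1959.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[17] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
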